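# An Optimal Stochastic Algorithm for Convex Optimization with Strongly Mixing Data in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of Lipschitz stochastic convex optimization in $\mathbb R^d$ when the data are strongly mixing, with $\alpha(k)\le e^{-\gamma k}$. This class contains every stationary Markov chain with absolute spectral gap $\gamma$, including chains with infinite mixing time. Up to universal constants, the optimal excess risk from $T$ samples is
$$GD\cdot\min\Big\{\frac1{\sqrt{\gamma T}}+\frac{\sqrt d}{\gamma T},\ \frac1{(\gamma T)^{1/4}}\Big\},$$
where $G$ is the Lipschitz constant and $D$ is the diameter. The first branch is attained by a one-pass algorithm, the Perturb-And-Wait Subgradient method (`PAWS`). The lower bound holds for all learners, even on reversible chains. We also obtain the optimal rate for strongly convex losses, and the optimal rate up to logarithmic factors for convex-concave minimax problems.

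## 1 Introduction

We consider the stochastic convex optimization problem
$$\min_{x\in\mathcal X}F(x)\triangleq\mathbb E_{z\sim\pi}[f(x;z)],\tag{1}$$
where $\mathcal X\subset\mathbb R^d$ is convex with diameter at most $D$, and each loss is convex and $G$-Lipschitz. The learner observes one trajectory $z_1,\dots,z_T$ of a stationary process with marginal $\pi$, and must find $\hat x$ with $F(\hat x)-\min_{\mathcal X}F\le\epsilon$. Such data arise in time series, in learning from Markov chain Monte Carlo samples, and in token algorithms on networks. We write $K=GD/\epsilon$. With independent samples, the complexity is $\Theta(K^2)$ in every dimension.

Most guarantees for dependent data assume mixing in total variation. Duchi et al. (2012) showed that $\tilde O(t_{\rm mix}K^2)$ samples suffice when the mixing time is $t_{\rm mix}$, and Dorfman and Levy (2022) removed the need to know $t_{\rm mix}$. Later work treats smooth problems and sharpens the dependence on the chain (Even, 2023; Beznosikov et al., 2023; Biyikoglu and Srikant, 2026). Stability and online-to-batch bounds are available under $\beta$- or $\varphi$-mixing (Mohri and Rostamizadeh, 2010; Agarwal and Duchi, 2013). Under these conditions, slow mixing can sometimes be moved into an additive term (Maurer, 2023; Ziemann et al., 2024).

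Strong mixing, or $\alpha$-mixing (Rosenblatt, 1956), is the weakest of these classical conditions. It only requires each past event to be nearly uncorrelated with each future event. A spectral gap $\gamma$ implies it with constants that do not depend on the state space. In contrast, the mixing time of a chain on $N$ states can be of order $\gamma^{-1}\log N$, and on an infinite state space it can be infinite. The difficulty is that, under strong mixing, an old iterate need not be close to independent of the new samples.

Two general techniques are known in this setting.

1. A covering argument can be combined with a Bernstein inequality (Modha and Masry, 1996; Merlevède et al., 2009). This gives $\tilde O(dK^2/\gamma)$ samples for empirical risk minimization (ERM). A linear dependence on $d$ is unavoidable for ERM even with independent data (Feldman, 2016).
2. Regularized ERM can be compared with its population counterpart, as Steinwart et al. (2009) did for support vector machines. This argument gives $O(K^4/\gamma)$ samples.

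Sharper results exploit special structure, such as the square loss (Sun and Lin, 2020). To our knowledge, the optimal complexity of (1) under strong mixing was unknown, and the best lower bound was $\Omega(K^2/\gamma)$.

We close this gap. Our results are as follows, and Table 1 compares them with earlier bounds.

- `PAWS` needs $O((K^2+K\sqrt d)/\gamma)$ samples, at most one subgradient per sample, and $O(d)$ memory. It matches the rate of $\gamma T$ independent samples whenever $d\le\gamma T$, with no bound on the mixing time.
- Every learner needs $\Omega(\gamma^{-1}\min\{K^2+K\sqrt d,\,K^4\})$ samples, even if it sees each sampled loss in full. Hence the dimension-free guarantees for $\beta$-mixing data do not extend to strong mixing.
- For $\mu$-strongly convex losses, the same characterization holds with $K=G/\sqrt{\mu\epsilon}$. For convex-concave problems it holds up to logarithmic factors.
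- Regularized ERM is suboptimal for every choice of its parameter. In dimension $d=\Theta(T)$ with $\gamma=1/2$, its excess risk is $\Omega(T^{-1/4})$, while that of `PAWS` is $O(T^{-1/2})$.

**Table 1.** Sample complexity of problem (1). Entries marked † are what the cited techniques give for (1); they are not stated in this form in those papers.

| Dependence | Method | Samples |
|---|---|---|
| Mixing time $t_{\rm mix}$ | Duchi et al. (2012) | $\tilde O(t_{\rm mix}K^2)$ |
| $\beta(k)\le e^{-\gamma k}$ | Agarwal and Duchi (2013) | $\tilde O(K^2/\gamma)$ |
| $\alpha(k)\le e^{-\gamma k}$ | ERM† (Merlevède et al., 2009) | $\tilde O(dK^2/\gamma)$ |
| $\alpha(k)\le e^{-\gamma k}$ | Regularized ERM† (Steinwart et al., 2009) | $O(K^4/\gamma)$ |
| $\alpha(k)\le e^{-\gamma k}$ | `PAWS` (Theorem 3.1) | $O((K^2+K\sqrt d)/\gamma)$ |
| $\alpha(k)\le e^{-\gamma k}$ | Lower bound (Theorem 4.1) | $\Omega(\min\{K^2+K\sqrt d,\,K^4\}/\gamma)$ |

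**Notations.** The Euclidean norm is $\|\cdot\|$, and $\Pi$ is the projection onto $\mathcal X$. We write $\mathcal L(X)$ for the law of $X$ and $\mathrm{TV}$ for total variation distance. Constants in $O$, $\Omega$ and $\Theta$ are universal, and $\tilde O$ hides logarithmic factors.

## 2 Assumptions and Preliminaries

**Assumption 2.1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter at most $D$.

**Assumption 2.2.** Each $f(\cdot;z):\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex for a given $\mu\ge0$. Its subgradients at points of $\mathcal X$ have norm at most $G$. Each $f(x;\cdot)$ is $\pi$-integrable.

Our algorithms use a measurable selection $g(x;z)\in\partial f(x;z)$. For $\sigma$-fields $\mathcal A$ and $\mathcal B$, define
$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|.$$

**Assumption 2.3.** The sequence $(z_t)_{t\ge1}$ takes values in a standard Borel space and is stationary with marginal $\pi$. For some $\gamma\in(0,1/2]$ and all $k\ge1$,
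$$\alpha(k)\triangleq\sup_t\ \alpha\big(\sigma(z_1,\dots,z_t),\ \sigma(z_{t+k},z_{t+k+1},\dots)\big)\le e^{-\gamma k}.$$

We say that a stationary Markov chain has *absolute spectral gap* $\gamma$ if its transition operator has norm at most $1-\gamma$ on the mean-zero functions in $L^2(\pi)$. The Markov property and the Cauchy–Schwarz inequality then give $\alpha(k)\le(1-\gamma)^k$, so Assumption 2.3 holds.

For example, take $z_{t+1}=(1-\gamma)z_t+\sqrt{2\gamma-\gamma^2}\,\varepsilon_t$ on $\mathbb R^{\mathbb N}$, where all coordinates of the $\varepsilon_t$ are independent standard Gaussians. This chain has gap $\gamma$. By the law of large numbers, the law of $(z_1,z_{1+k})$ is singular with respect to $\pi\otimes\pi$ for every $k$. The chain therefore never mixes in total variation.

**Definition 2.1.** In the *convex case*, set $\mu=0$ and $K=GD/\epsilon$. In the *strongly convex case*, $\mu>0$, the diameter is unrestricted, and $K=G/\sqrt{\mu\epsilon}$. A learner knows $\mathcal X$ and the parameters, and it observes the pairs $(z_t,f(\cdot;z_t))$ for $t\le T$. The *sample complexity* is the least $T$ for which some randomized learner outputs an $\epsilon$-optimal point of $\mathcal X$ with probability at least $2/3$ on every instance.

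This is the usual learning model, since a sample can be identified with the loss that it indexes.

**Definition 2.2.** For $c\in\mathcal X$ and $\lambda\ge0$ with $\lambda+\mu>0$, let
$$\operatorname{prox}_\lambda(c)=\arg\min_{x\in\mathcal X}\Big\{F(x)+\frac\lambda2\|x-c\|^2\Big\}.$$

**Definition 2.3.** In the *minimax case*, $x=(u,v)$ and $\mathcal X=\mathcal U\times\mathcal V$. Convexity in Assumption 2.2 is replaced by convexity in $u$ and concavity in $v$, with $\mu=0$ and $\partial f=\partial_uf\times\partial_v(-f)$. We set $K=GD/\epsilon$ and measure error by
$$\operatorname{Gap}(u,v)=\max_{v'\in\mathcal V}F(u,v')-\min_{u'\in\mathcal U}F(u',v).$$
Here $\operatorname{prox}_\lambda(c)$ is the saddle point of $F(u,v)+\frac\lambda2\|u-c_u\|^2-\frac\lambda2\|v-c_v\|^2$ on $\mathcal X$.

We use three published results.

**Proposition 2.1** (Ibragimov, 1962)**.** If the real random variables $U$ and $V$ are measurable with respect to $\mathcal A$ and $\mathcal B$ respectively, then $|\operatorname{Cov}(U,V)|\le4\alpha(\mathcal A,\mathcal B)\|U\|_\infty\|V\|_\infty$.

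**Proposition 2.2** (Bertsekas, 1973)**.** Suppose each $f(\cdot;z)$ is finite and convex on $\mathbb R^d$, and each $f(x;\cdot)$ is integrable. Then every element of $\partial F(x)$ equals $\mathbb E_\pi[s(z)]$ for a measurable $s$ with $s(z)\in\partial f(x;z)$ almost surely.

**Proposition 2.3** (Hoory et al., 2006, Theorem 8.2)**.** Let $\Delta=8^6$. For every perfect square $N\ge4$, there is a symmetric stochastic $N\times N$ matrix $W$ with at most $\Delta$ nonzero entries per row and norm at most $1/2$ on mean-zero vectors.

The cited theorem gives an 8-regular graph whose walk matrix has norm at most $5\sqrt2/8$ on mean-zero vectors. The matrix $W$ is its sixth power.

## 3 The Proposed Algorithm

### 3.1 Method Overview

`PAWS` approximates a sequence of proximal points. Each phase runs the subgradient method on a block of samples, adds Gaussian noise to the result, and then skips a block of the same length.

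> **Algorithm 1: `SubGrad`$(c,\lambda,n)$**
>
> 1. Set $x_1=c$ and $\nu=\lambda+\mu$. Denote the next $n$ samples by $z_1,\dots,z_n$.
> 2. For $t=1,\dots,n$, set $h_t=g(x_t;z_t)+\lambda(x_t-c)$ and $x_{t+1}=\Pi\big(x_t-h_t/(\nu t)\big)$.
> 3. Output $x_{n+1}$.

> **Algorithm 2: `PAWS`**
>
> **Input:** a center $c_1\in\mathcal X$, a weight $\tau\in(0,1]$, and triples $(\lambda_j,\rho_j,\eta_j)$ for $j=1,\dots,J$.
>
> For $j=1,\dots,J$:
>
> 1. Set $q_j=\dfrac G{(\lambda_j+\mu)\rho_j}$, $\ n_j=\Big\lceil\dfrac{1600\,(1+q_j^2+q_j\sqrt d)}{\gamma\eta_j}\Big\rceil$, and $\sigma_j^2=\dfrac{\eta_j\rho_j^2}{4d}$.
> 2. Compute $X_j=$ `SubGrad`$(c_j,\lambda_j,n_j)$.
> 3. Draw an independent $\zeta_j\sim\mathcal N(0,I_d)$ and set $y_j=\Pi(X_j+\sigma_j\zeta_j)$.
> 4. Discard the next $n_j$ samples.
> 5. Set $c_{j+1}=(1-\tau)c_j+\tau y_j$.
>
> **Output:** $y_J$.

In phase $j$, the parameter $\lambda_j$ is the regularization, $\rho_j$ is the target distance to the proximal point, and $\eta_j$ controls the failure probability.

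Localization with perturbed outputs is the scheme that Feldman et al. (2020) designed for differential privacy. Our first branch also has the form of the optimal private rate (Bassily et al., 2019). The analysis is different, because we need no bound on the effect of replacing one sample. The noise is calibrated to the distance from a population quantity, and its role is to make the waiting period effective.

### 3.2 A Decoupling Inequality

Under strong mixing, waiting alone need not make an iterate nearly independent of the future. It does so once the iterate is concentrated and has been perturbed.

**Lemma 3.1.** Let $X\in\mathbb R^d$ and $Z$ be random elements with $\alpha(\sigma(X),\sigma(Z))\le\alpha$. Let $Y=X+\sigma\zeta$, where $\zeta\sim\mathcal N(0,I_d)$ is independent of $(X,Z)$. For every fixed $p\in\mathbb R^d$ and $\delta>0$,
$$\mathrm{TV}\big(\mathcal L(Y,Z),\ \mathcal L(Y)\otimes\mathcal L(Z)\big)\le2\,\mathbb P(\|X-p\|>\delta)+4\sqrt\alpha\,\exp\Big(\frac{\delta^2}{2\sigma^2}\Big).$$

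Two related ideas are well known. Gaussian noise limits the information that a statistic reveals (Russo and Zou, 2016), and expander steps appear fresh to an observer with little memory (Impagliazzo et al., 1994).

**Remark 3.1.** The lemma explains the factor $\sqrt d$. In a phase of length $n$, the exponent $\delta^2/\sigma^2$ is of order $dq^2/(\gamma n)$. Waiting $n$ steps absorbs an exponent of order $\gamma n$. These balance when $\gamma n\approx q\sqrt d$.

### 3.3 Convergence Analysis

We first show that each phase is concentrated around its proximal point. The proof applies mixing only to subgradients at this one deterministic point.

**Lemma 3.2.** In each of the three cases, for fixed $c$ and $\nu=\lambda+\mu>0$, the output $X$ of Algorithm 1 satisfies
$$\mathbb E\|X-\operatorname{prox}_\lambda(c)\|^2\le\frac{400G^2}{\gamma\nu^2n}.$$

Lemma 3.1 extends this guarantee to centers that depend on earlier data.

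**Lemma 3.3.** With probability at least $1-5\sum_j\eta_j$, Algorithm 2 satisfies $\|y_j-\operatorname{prox}_{\lambda_j}(c_j)\|\le\rho_j$ for all $j$.

We can now state the upper bounds.

**Theorem 3.1.** Let $K\ge1$ and $\rho_0=K\epsilon/G$. In the convex or strongly convex case, run Algorithm 2 with
$$\tau=1,\qquad J=\lceil\log_8(2K)\rceil,\qquad\rho_j=8^{-j}\rho_0,\qquad\lambda_j=\frac{2^{-j}\epsilon}{\rho_{j-1}^2},\qquad\eta_j=\frac{2^{-j}}{30}.$$
In the strongly convex case, first run an extra phase $j=0$ with the triple $(0,\rho_0,1/30)$. Then $F(y_J)-\min_{\mathcal X}F\le\epsilon$ with probability at least $2/3$, and the number of samples is
$$O\Big(\frac{K^2+K\sqrt d}\gamma\Big).$$
A single call to Algorithm 1 gives the same guarantee with $O(K^4/\gamma)$ samples.

**Theorem 3.2.** In the minimax case with $K\ge1$, one can find $\hat x$ with $\operatorname{Gap}(\hat x)\le\epsilon$ with probability at least $2/3$, using
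$$O\Big(\frac1\gamma\min\big\{K^2\log^4(2K)+K\sqrt d\,\log^3(2K),\ K^4\big\}\Big)$$
samples and at most one oracle call per sample.

The schedule for Theorem 3.2 is the recursive regularization of Allen-Zhu (2018), which Bassily et al. (2023) applied to the duality gap.

## 4 Lower Bounds

**Theorem 4.1.** Let $d\ge1$, $\gamma\in(0,1/2]$ and $K\ge2000$. In the convex and strongly convex cases, every learner needs
$$\Omega\Big(\frac1\gamma\min\{K^2+K\sqrt d,\ K^4\}\Big)$$
samples. This holds even for stationary reversible chains on finite state spaces with absolute spectral gap $\gamma$.

Theorems 3.1 and 4.1 determine the sample complexity up to universal constants. For strongly convex losses, the corresponding excess risk is
$$\frac{G^2}\mu\min\Big\{\frac1{\gamma T}+\frac d{(\gamma T)^2},\ \frac1{\sqrt{\gamma T}}\Big\}.$$
Minimization is a special case of the minimax problem, so Theorem 3.2 is optimal up to logarithmic factors.

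The hard instance is a walk on an expander in which each vertex holds a noisy copy of a hidden direction. A learner that correlates with this direction must also correlate with the noise along its own trajectory. Distant vertices penalize that correlation, and the learner never reaches them. The first step is a fingerprinting argument (Bun et al., 2014; Attias et al., 2024). The penalty is a maximum of hinge functions, as in Feldman (2016). A walk of $n$ moves has only $e^{O(n)}$ possible trajectories in our graph, and this count gives the sharp dependence on $d$.

A related instance defeats regularized ERM in much smaller dimension.

**Proposition 4.1.** There is a universal constant $C$ with the following property. For all $T\ge1$, $d\ge CT$ and $\lambda>0$, there is a convex instance on the unit ball, with $G=3$ and $\gamma=1/2$, on which
$$\hat x=\arg\min_{\|x\|\le1}\Big\{\frac1T\sum_{t=1}^Tf(x;z_t)+\frac\lambda2\|x\|^2\Big\}$$
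has excess risk at least $T^{-1/4}/16$ with probability at least $0.9$.

## 5 Conclusion and Future Work

Convex optimization under geometric strong mixing has three regimes. The optimal excess risk, in units of $GD$, is:

- $(\gamma T)^{-1/2}$ for $d\le\gamma T$;
- $\sqrt d/(\gamma T)$ for $\gamma T\le d\le(\gamma T)^{3/2}$;
- $(\gamma T)^{-1/4}$ for larger $d$.

The same rates are optimal for Markov chains when only the spectral gap is bounded.

Our results concern constant success probability and a known value of $\gamma$. We leave open the sharp dependence on the confidence level, adaptation to $\gamma$, and the logarithms in Theorem 3.2. The optimal dependence on $d$ under polynomial decay of $\alpha(k)$ also remains open.

# Supplementary Material

## A Some Useful Lemmas

The first lemma is a standard consequence of Proposition 2.1.

**Lemma A.1.** Let $U$ be a square-integrable, $\mathcal A$-measurable random vector, and let $\alpha=\alpha(\mathcal A,\mathcal B)$. Then
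$$\mathbb E\big\|\mathbb E[U\mid\mathcal B]-\mathbb EU\big\|\le8\sqrt{\alpha\,\mathbb E\|U\|^2}.$$

*Proof.* First let $U$ be scalar, and let $V$ be the sign of $\mathbb E[U\mid\mathcal B]-\mathbb EU$. The left side equals $\operatorname{Cov}(U,V)$. Split $U$ according to whether $|U|\le M$, and apply Proposition 2.1 to the bounded part. This gives
$$\operatorname{Cov}(U,V)\le4\alpha M+2\,\mathbb EU^2/M.$$
The infimum over $M>0$ is $\sqrt{32\alpha\,\mathbb EU^2}$.

For a standard Gaussian vector $w$ and any fixed $x$, we have $\|x\|\le\frac43\mathbb E_w|\langle w,x\rangle|$. Apply the scalar bound to $\langle w,U\rangle$ for each $w$, and average over $w$ using Jensen's inequality. The resulting constant is $\frac43\sqrt{32}<8$. ∎

**Lemma A.2.** Let $p=\operatorname{prox}_\lambda(c)$. There is a measurable $s$ with $s(z)\in\partial f(p;z)$ almost surely such that, with $\bar s=\mathbb E_\pi s(z)$, for all $x\in\mathcal X$,
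$$\langle\bar s+\lambda(p-c),x-p\rangle\ge0,\qquad\langle g(x;z)-s(z),x-p\rangle\ge\mu\|x-p\|^2.\tag{2}$$

*Proof.* The first inequality is the optimality condition for $p$, combined with Proposition 2.2. In the minimax case, apply this argument to each block with the other block fixed. The second inequality is the $\mu$-strong monotonicity of $\partial f(\cdot;z)$, which holds with $\mu=0$ for convex-concave functions. ∎

## B The Proof of Lemma 3.1

Let $X'=X$ when $\|X-p\|\le\delta$, and let $X'=p$ otherwise. Replacing $X$ by $X'$ changes each of the two laws in the statement by at most $\mathbb P(\|X-p\|>\delta)$ in total variation. It remains to bound the distance for $Y'=X'+\sigma\zeta$.

Let $\phi_x$ be the density of $\mathcal N(x,\sigma^2I_d)$. Relative to the product of Lebesgue measure and $\mathcal L(Z)$, the joint law of $(Y',Z)$ has density $\mathbb E[\phi_{X'}(y)\mid Z]$. The product of its marginals has density $\mathbb E\phi_{X'}(y)$. By Lemma A.1, their distance is
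$$\frac12\int\mathbb E\big|\mathbb E[\phi_{X'}(y)\mid Z]-\mathbb E\phi_{X'}(y)\big|\,dy\le4\sqrt\alpha\int\sqrt{\mathbb E[\phi_{X'}(y)^2]}\,dy.$$

The Cauchy–Schwarz inequality and the identity $\int\phi_x^2/\phi_p=e^{\|x-p\|^2/\sigma^2}$ give
$$\int\sqrt{\mathbb E[\phi_{X'}(y)^2]}\,dy\le\Big(\mathbb E\int\frac{\phi_{X'}^2}{\phi_p}\Big)^{1/2}\Big(\int\phi_p\Big)^{1/2}\le e^{\delta^2/(2\sigma^2)}.\qquad∎$$

## C The Proof of Lemma 3.2

Take $p$ and $s$ from Lemma A.2. Put $e_t=x_t-p$ and $\xi_t=s(z_t)-\bar s$, so that $\mathbb E\xi_t=0$ and $\|\xi_t\|\le2G$.

Since $c\in\mathcal X$ and $\lambda\le\nu$,
$$\|x_{t+1}-c\|\le\Big(1-\frac\lambda{\nu t}\Big)\|x_t-c\|+\frac G{\nu t}.$$
Induction gives $\lambda\|x_t-c\|\le G$, and hence $\|h_t\|\le2G$.

Write $h_t=(g(x_t;z_t)-s(z_t))+(\bar s+\lambda(p-c))+\lambda e_t+\xi_t$. By (2),
$$\langle h_t,e_t\rangle\ge\nu\|e_t\|^2+\langle\xi_t,e_t\rangle.\tag{3}$$
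In particular, $\nu\|e_t\|\le4G$. Nonexpansiveness of $\Pi$ and (3) imply
$$\|e_{t+1}\|^2\le\Big(1-\frac2t\Big)\|e_t\|^2-\frac2{\nu t}\langle\xi_t,e_t\rangle+\frac{4G^2}{\nu^2t^2}.$$
Set $r_t=\nu te_t$. Multiply by $\nu^2t^2$, use $t^2-2t\le(t-1)^2$, and sum over $t$ to obtain
$$\nu^2n^2\|e_{n+1}\|^2\le4nG^2-2\sum_{t=1}^n\langle\xi_t,r_t\rangle.\tag{4}$$

The vector $r_1$ is deterministic. For $2\le i\le n$, the increment
$$U_i=r_i-r_{i-1}=\nu(i-1)(x_i-x_{i-1})+\nu e_i$$
has norm at most $6G$ and depends only on $z_1,\dots,z_{i-1}$. For $i\le t$, Lemma A.1 therefore gives
$$|\mathbb E\langle\xi_t,U_i\rangle|=\big|\mathbb E\langle\xi_t,\mathbb E[U_i\mid z_t]-\mathbb EU_i\rangle\big|\le96G^2\sqrt{\alpha(t-i+1)}.$$
Since $\sum_{k\ge1}e^{-\gamma k/2}\le2/\gamma$, we get $|\mathbb E\langle\xi_t,r_t\rangle|\le192G^2/\gamma$. The expectation of the right side of (4) is thus at most $400nG^2/\gamma$. ∎

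## D The Proof of Lemma 3.3

**One phase.** Consider a phase with a fixed center $c$, run on a sequence satisfying Assumption 2.3. Drop the index $j$, and let $Z$ be the sequence of all samples after the discarded block. Set
$$p=\operatorname{prox}_\lambda(c),\qquad\delta^2=\frac{400q^2\rho^2}{\eta\gamma n}.$$
Lemma 3.2 and Markov's inequality give $\mathbb P(\|X-p\|>\delta)\le\eta$. The choice of $n$ ensures
$$\delta\le\frac\rho2,\qquad\frac{\delta^2}{\sigma^2}=\frac{1600q^2d}{\eta^2\gamma n}\le\frac{\gamma n}2,\qquad\frac{16}{\gamma n}\le\eta.$$
Markov's inequality also gives $\mathbb P(\|\sigma\zeta\|>\rho/2)\le\eta$. Since $p\in\mathcal X$,
$$\mathbb P(\|y-p\|>\rho)\le2\eta.\tag{5}$$

The discarded block ensures $\alpha(\sigma(X),\sigma(Z))\le e^{-\gamma n}$. Applying $\Pi$ does not increase total variation, so Lemma 3.1 yields
$$\mathrm{TV}\big(\mathcal L(y,Z),\mathcal L(y)\otimes\mathcal L(Z)\big)\le2\eta+4e^{-\gamma n/4}\le2\eta+\frac{16}{\gamma n}\le3\eta.\tag{6}$$

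**All phases.** Let $Y_j=(y_1,\dots,y_j)$, and let $Z_j$ be the samples remaining after phase $j$. Let $Q_j$ be the law that $Y_j$ would have if each phase used an independent copy of the process. We claim that
$$\mathrm{TV}\big(\mathcal L(Y_j,Z_j),\ Q_j\otimes\mathcal L(Z_j)\big)\le3\sum_{i\le j}\eta_i.\tag{7}$$

The claim is trivial before the first phase. Phase $j$ maps $(Y_{j-1},Z_{j-1})$ and an independent Gaussian vector to $(Y_j,Z_j)$. By induction, replacing its input law by $Q_{j-1}\otimes\mathcal L(Z_{j-1})$ changes its output law by at most $3\sum_{i<j}\eta_i$.

Under this product law, condition on $Y_{j-1}$. The center $c_j$ is then fixed, and by stationarity $Z_{j-1}$ has the law of the original process. Applying (6) and averaging over $Y_{j-1}$ proves (7).

By (5), the probability under $Q_J$ that some phase misses its target is at most $2\sum_j\eta_j$. Together with (7), this proves the lemma. ∎

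## E The Proof of Theorem 3.1

Let $p_0$ minimize $F$ over $\mathcal X$, and put $p_j=\operatorname{prox}_{\lambda_j}(y_{j-1})$ for $j\ge1$.

- In the convex case, set $y_0=c_1$. Then $\|y_0-p_0\|\le D=\rho_0$.
- In the strongly convex case, $p_0$ is the proximal point of the extra phase, and $y_0$ is the output of that phase.

In both cases $\sum_j\eta_j\le1/15$. By Lemma 3.3, with probability at least $2/3$ we have $\|y_j-p_j\|\le\rho_j$ for all $0\le j\le J$.

On this event, comparing $p_j$ with $p_{j-1}$ in the proximal objective gives
$$F(p_j)\le F(p_{j-1})+\frac{\lambda_j}2\|p_{j-1}-y_{j-1}\|^2\le F(p_{j-1})+2^{-j-1}\epsilon.$$
Consequently,
$$F(y_J)-F(p_0)\le\epsilon/2+G\rho_J\le\epsilon.$$

For $j\ge1$ we have $q_j\le G/(\lambda_j\rho_j)=64\cdot4^{-j}K$. The extra phase, when present, has $q_0=K$. Since $2^J=O(K^{1/3})$, the number of samples is
$$2\sum_jn_j=O\Big(\frac1\gamma\sum_{j=0}^J\big(2^j+8^{-j}K^2+2^{-j}K\sqrt d\big)\Big)=O\Big(\frac{K^2+K\sqrt d}\gamma\Big).$$

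For the last claim, run Algorithm 1 with $\lambda=\epsilon/D^2$ in the convex case and $\lambda=0$ in the strongly convex case. In both cases $\nu=\epsilon/\rho_0^2$, and $p=\operatorname{prox}_\lambda(c)$ has excess risk at most $\epsilon/2$. Lemma 3.2 gives
$$\mathbb P\Big(\|X-p\|>\frac\epsilon{2G}\Big)\le\frac{1600K^4}{\gamma n}.$$
Taking $n=\lceil4800K^4/\gamma\rceil$ completes the proof. ∎

## F The Proof of Theorem 3.2

Let $p=\operatorname{prox}_\lambda(c)$ and $w=\lambda(c-p)$. For $x=(u,v)\in\mathcal X$, convexity, concavity and (2) give
$$F(p_u,v)-F(u,p_v)\le\langle\bar s,p-x\rangle\le\langle w,p-x\rangle.$$
The gap is $2G$-Lipschitz on $\mathcal X$. Hence, for every $y\in\mathcal X$,
$$\operatorname{Gap}(y)\le D\|w\|+2G\|y-p\|.\tag{8}$$

Run Algorithm 2 with
$$\tau=\frac12,\qquad J=\lceil\log_2(8K)\rceil,\qquad\lambda_j=\frac{2^j\epsilon}{8D^2},\qquad\rho_j=\frac{2D}{J2^j},\qquad\eta_j=\frac1{15J}.$$
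Let $p_j$, $w_j$ and $\bar s_j$ be the above quantities for $(c_j,\lambda_j)$. By Lemma 3.3, with probability at least $2/3$ we have $\|y_j-p_j\|\le\rho_j$ for all $j$.

Since $\lambda_{j+1}=2\lambda_j$ and $c_{j+1}=(c_j+y_j)/2$,
$$(w_{j+1}-w_j)+2\lambda_j(p_{j+1}-p_j)=\lambda_j(y_j-p_j).\tag{9}$$
Add the optimality conditions in (2) for $p_j$ and $p_{j+1}$, each tested at the other point. Monotonicity then gives
$$\langle w_{j+1}-w_j,p_{j+1}-p_j\rangle\ge\langle\bar s_{j+1}-\bar s_j,p_{j+1}-p_j\rangle\ge0.$$
Taking squared norms in (9) yields $\|w_{j+1}-w_j\|\le\lambda_j\rho_j=\epsilon/(4JD)$.

Also $\|w_1\|\le\lambda_1D=\epsilon/(4D)$, so $D\|w_J\|\le\epsilon/2$. Since $2G\rho_J\le\epsilon/2$, inequality (8) gives $\operatorname{Gap}(y_J)\le\epsilon$. Each phase has $q_j=4JK$, so the total cost is $O((J^4K^2+J^3K\sqrt d)/\gamma)$.

For the other branch, run Algorithm 1 with $\lambda=\epsilon/(2D^2)$, so that $D\|w\|\le\epsilon/2$. By Lemma 3.2, $O(K^4/\gamma)$ samples ensure $\|X-p\|\le\epsilon/(4G)$ with probability at least $2/3$. Now apply (8). ∎

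## G The Proof of Theorem 4.1

We construct instances on the unit ball with
$$G=5,\qquad D=2,\qquad\mu=a/5,\qquad\epsilon=a/20,\qquad 0<a\le1/10.$$
Viewed as convex instances, they have $K=200/a$. Viewed as strongly convex instances, they have $K=50/a$. Rescaling the variable and the loss gives every other parameter choice with the same $K$. It therefore suffices to prove
$$\gamma T=\Omega(a^{-2})\qquad\text{and}\qquad\gamma T=\Omega\big(\min\{\sqrt d/a,\ a^{-4}\}\big).\tag{10}$$

### G.1 The first bound

This part is the usual two-point argument. Let $\pi_\pm$ be the law on $\{-1,1\}$ with mean $\pm a$. At each step, the chain redraws its state from $\pi_\pm$ with probability $\gamma$, and otherwise stays in place. It is reversible with gap $\gamma$.

Let $f(x;z)=-zx_1+\frac\mu2\|x\|^2$, where $x_1$ is the first coordinate. The minimum of $F$ is at most $-0.9a$, whereas $F(x)\ge0$ if $\pm x_1\le0$. A successful learner therefore identifies the sign with probability at least $2/3$. By Pinsker's inequality, the relative entropy between the two trajectory laws is at least $2/9$.

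Conditioning on the redraw times bounds this relative entropy by
$$(1+\gamma T)\,a\log\frac{1+a}{1-a}\le4a^2(1+\gamma T).$$
Hence $\gamma T\ge1/(36a^2)$.

### G.2 The construction for the second bound

Let $c_0>0$ be a sufficiently small universal constant, and set
$$n=\big\lfloor c_0\min\{\sqrt d/a,\ a^{-4}\}\big\rfloor,\qquad b=\frac1{8a\sqrt n}.$$
If $n<a^{-2}$, the first bound in (10) already implies the second. We therefore assume $n\ge a^{-2}$. For $c_0\le1/144$ we then have
$$d\ge\frac{a^2n^2}{c_0^2}\ge\frac n{c_0^2},\qquad db^2\ge\frac n{64c_0^2},\qquad b\ge1.5a.\tag{11}$$

**The chain.** Take $W$ from Proposition 2.3 with $N=\Delta^{4n}$. The transition matrix
$$P=(1-2\gamma)I+2\gamma W$$
is reversible for the uniform distribution and has absolute spectral gap $\gamma$. Distances below refer to the graph of nonzero entries of $W$. This graph is connected and has degree at most $\Delta$.

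Let $\mathcal C$ be the family of connected sets of exactly $n$ vertices. Each such set is the range of a walk of length $2(n-1)$ around a spanning tree. Hence $|\mathcal C|\le N\Delta^{2n}=\Delta^{6n}$.

Call a vertex $i$ *remote* from $A\in\mathcal C$ if $\operatorname{dist}(i,A)\ge n$. We use two facts.

- **(R1)** At least half of the vertices are remote from any given $A$. Indeed, at most $n\Delta^n\le N/2$ vertices are not.
- **(R2)** If $S\in\mathcal C$ and some $i\in S$ is remote from $A$, then $A\cap S=\emptyset$. Indeed, $S$ has diameter less than $n$.

**The losses.** Draw $\theta,\xi_1,\dots,\xi_N$ independently from $\mathcal N(0,I_d/d)$, and independently of the chain. Define
$$g_i=a\theta+\xi_i,\qquad\Xi_A=\frac1{\sqrt n}\sum_{i\in A}\xi_i,\qquad\bar\xi=\frac1N\sum_{i=1}^N\xi_i,$$
and
$$f(x;i)=-\langle g_i,x\rangle+\frac\mu2\|x\|^2+\max\Big\{0,\ \max_{A\in\mathcal C:\ i\text{ remote from }A}\big(\langle\Xi_A,x\rangle-b\big)\Big\}.$$

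Let $x^\circ=\theta/\|\theta\|$. Let $\mathcal E$ be the event that all of the following hold:

1. $\|\theta\|\ge0.9$ and $\|\bar\xi\|\le a/10$.
2. The vectors $\theta$, $\xi_i$ and $\Xi_A$ all have norm at most $2$.
3. $\langle\Xi_A,x^\circ\rangle\le b$ for all $A\in\mathcal C$.

Chebyshev's and Markov's inequalities bound the failure probability of item 1. Gaussian concentration handles item 2. For item 3, each $\langle\Xi_A,x^\circ\rangle$ has law $\mathcal N(0,1/d)$. Altogether,
$$\mathbb P(\mathcal E^c)\le\frac{56}d+\frac{100}{a^2N}+(1+N+|\mathcal C|)e^{-d/2}+|\mathcal C|e^{-db^2/2}.$$
By (11) and $a^{-2}\le n$, this is at most $0.01$ when $c_0$ is small enough.

On $\mathcal E$, Assumption 2.2 holds with $G=5$. All hinge terms vanish at $x^\circ$, so
$$\min_{\mathcal X}F\le F(x^\circ)\le-0.9a+0.1a+0.1a=-0.7a.\tag{12}$$

### G.3 Every learner fails

Suppose $T\le n/(40\gamma)$. The expected number of moves is at most $2\gamma T\le n/20$. With probability at least $0.95$, the chain therefore makes fewer than $n$ moves. Condition on such a trajectory. Its range is connected and has at most $n$ vertices, so a fixed rule extends it to a set $S\in\mathcal C$.

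By (R2), the observed losses are determined by
$$(g_i)_{i\in S}\quad\text{and}\quad(\xi_i)_{i\notin S}.\tag{13}$$
Consider the Gaussian vector
$$V=\theta-a\sum_{i\in S}\xi_i=\theta-a\sqrt n\,\Xi_S.$$
For $i\in S$, its cross-covariance with $g_i$ is $(a-a)I_d/d=0$. It is also uncorrelated with $\xi_i$ for $i\notin S$. By joint Gaussianity, $V$ is independent of (13), and therefore of the learner's output $\hat x$.

Since $\|\hat x\|\le1$, inequality (11) gives
$$\mathbb E\langle V,\hat x\rangle^2\le\frac{1+a^2n}d\le2c_0^2.$$
For small $c_0$, it follows that $\langle V,\hat x\rangle\le1/8$ with conditional probability at least $0.99$. This calculation does not condition on $\mathcal E$.

By a union bound, with probability at least $0.9$ the trajectory has fewer than $n$ moves, $\mathcal E$ holds, and $\langle V,\hat x\rangle\le1/8$. On this event there are two cases.

- **Case $\langle\theta,\hat x\rangle\le1/2$.** The quadratic and hinge terms are nonnegative, so $F(\hat x)\ge-0.5a-0.1a=-0.6a$.
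- **Case $\langle\theta,\hat x\rangle>1/2$.** Then
$$\langle\Xi_S,\hat x\rangle=\frac{\langle\theta,\hat x\rangle-\langle V,\hat x\rangle}{a\sqrt n}\ge3b.$$
By (R1), at least half of the vertices have a hinge term of at least $2b$ at $\hat x$. Using (11), we get $F(\hat x)\ge-2a-0.1a+b\ge-0.6a$.

In both cases, (12) shows that the excess risk is at least $0.1a>\epsilon$. Averaging over the Gaussian vectors, we find a fixed realization in $\mathcal E$ on which the learner fails with probability at least $0.9$. Hence a successful learner needs $T>n/(40\gamma)$, which proves the second bound in (10). ∎

## H The Proof of Proposition 4.1

Suppose first that $\lambda\ge T^{-1/4}$. Give every state the loss $f(x;z)=-ax_1$ with $a=T^{-1/4}/2$. Then $\hat x_1=a/\lambda\le1/2$, and the excess risk is at least $T^{-1/4}/4$.

Now suppose that $\lambda<T^{-1/4}$, and set
$$r=\min\{1,\ 1/(\lambda\sqrt T)\}\ge T^{-1/4}.$$
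Use the chain $P=W$ on $N=\Delta^{4T}$ vertices. Draw $\xi_i\sim\mathcal N(0,I_d/d)$ independently, and let $\bar\xi$ be their average. For each walk $\omega=(i_1,\dots,i_T)$, define
$$\zeta_\omega=\frac1T\sum_t\xi_{i_t},\qquad e_\omega=\frac{\zeta_\omega}{\|\zeta_\omega\|},\qquad m_\omega=\#\{(s,t):i_s=i_t\}\ge T.$$

There are at most $\Delta^{5T}$ walks. Each vector $T\zeta_\omega/\sqrt{m_\omega}$ has law $\mathcal N(0,I_d/d)$. Vertex-disjoint walks have independent directions $e_\omega$, each uniform on the sphere. Also $\mathbb E\|\bar\xi\|^2=1/N$. For $C$ large enough, concentration and a union bound therefore give a realization with the following properties:

- $\|\xi_i\|\le2$ for all $i$, and $\|\bar\xi\|\le r/16$.
- $1/2\le T\|\zeta_\omega\|/\sqrt{m_\omega}\le2$ for all $\omega$.
- $\langle e_\omega,e_{\omega'}\rangle\le1/52$ for all vertex-disjoint $\omega$ and $\omega'$.

Fix this realization, and define the 3-Lipschitz convex losses
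$$f(x;i)=-\langle\xi_i,x\rangle+\max\Big\{0,\ \max_{\omega':\ \operatorname{dist}(i,\omega')\ge T}\big(\langle e_{\omega'},x\rangle-r/4\big)\Big\}.$$

The observed walk $\omega$ satisfies
$$\mathbb Em_\omega=\frac1N\sum_{s,t}\operatorname{tr}\big(W^{|s-t|}\big)\le\frac{T^2}N+3T\le4T.$$
With probability at least $0.9$ we thus have $m_\omega\le40T$, and then $1/2\le\sqrt T\|\zeta_\omega\|\le13$. Without the hinge terms, the regularized empirical minimizer is
$$x_\omega=\min\{1,\|\zeta_\omega\|/\lambda\}\,e_\omega,$$
whose norm lies in $[r/2,\,13r]$.

Each hinge at a visited vertex involves a walk that is disjoint from $\omega$. It vanishes at $x_\omega$, because $13r/52=r/4$. Since the hinge terms are nonnegative, $\hat x=x_\omega$.

At least half of all vertices are at distance at least $T$ from $\omega$, and each of them has a hinge term of at least $r/4$ at $x_\omega$. Since $F(0)=0$,
$$F(\hat x)-\min_{\mathcal X}F\ge\frac r8-\frac r{16}\ge\frac{T^{-1/4}}{16}.\qquad∎$$
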